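# Dilation in the Long Run: The Rate at Which a Neighborhood of Priors Learns

Claude

*Autonomous unpublished manuscript*

The lower posterior probability of a credible region, taken over a neighborhood of the prior, can tend to zero. Herron, Seidenfeld, and Wasserman found the rate at which this "asymptotic dilation" occurs for a normal mean. We treat connected i.i.d. models, of finite or infinite dimension, that obey an envelope condition on likelihood ratios. Our neighborhoods include the usual contamination classes. For any rate at which the central prior meets a standard prior mass condition, we give a necessary and sufficient condition for the whole neighborhood to learn at that rate, uniformly in the true parameter. The condition bounds one quantity, the variation of the upper probability over the data. For Lipschitz densities in dimension $d\ge3$ and suitable central priors, contamination from a $\chi^2$ ball preserves the minimax rate $n^{-1/(d+2)}$, whereas contamination from an arbitrarily small Kullback–Leibler ball slows it to $n^{-1/(2d)}$.

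## 1. Introduction.

Two Bayesians who agree about null events come to agree about the future as they share more data (Blackwell and Dubins 1962). A robust Bayesian works with an infinite set $M$ of priors and needs more than this. Her conclusions are the lower and upper posterior probabilities

$$\underline P(A|X^n)=\inf_{P\in M}P(A|X^n),\qquad \overline P(A|X^n)=\sup_{P\in M}P(A|X^n),$$

and the priors that attain them change with the data. The interval between these bounds can widen whatever is observed. This is *dilation* (Seidenfeld and Wasserman 1993; see also Gong and Meng 2021).

Herron, Seidenfeld, and Wasserman (1997), henceforth HSW, showed that a form of dilation survives in large samples. Following Pericchi and Walley (1991), they considered a normal mean and the $\varepsilon$-contamination class. The usual credible interval then has lower posterior probability tending to 0. To prevent this, its squared half-width must be about $(\log n)/n$, as in the intervals obtained by inverting Jeffreys's tests. For contamination by rearrangements of the density $(1-\alpha)\theta^{-\alpha}$ the threshold is $\alpha(\log n)/n$. HSW closed by calling for further study of the asymptotics of robust Bayesian inference.

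What determines these thresholds, and what replaces them in other models? Our answer involves the number

$$V_n=\sup_{\mathcal G}\sum_{G\in\mathcal G}\overline P(X^n\in G),\tag{1}$$

where $\mathcal G$ ranges over finite partitions of the sample space of $n$ observations. We call it the *variation* of the upper probability. For a single prior $V_n=1$.

Suppose the model is connected and regular, and $M$ is a neighborhood of a prior $\mu$, in the senses defined in §2. We prove the following.

1. If $\mu$ gives mass at least $e^{-O(na_n^2)}$ to all Hellinger balls of radius $a_n/2$, then the posteriors from $M$ contract together at the rate $a_n$, uniformly in the truth, **if and only if** $\log V_n=O(na_n^2)$. A local version covers parametric rates.
2. If the model is totally bounded and $\mu$ has full support, then the posteriors from $M$ are consistent together **if and only if** $\log V_n=o(n)$. Otherwise there is a fixed true hypothesis whose posterior interval tends to $[0,1]$ along a subsequence, although each prior in $M$ is consistent.

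For one prior, sufficient conditions for consistency and rates are due to Schwartz (1965) and Ghosal, Ghosh, and van der Vaart (2000). The closest results for many priors are those of Petrone, Rousseau, and Scricciolo (2014) and Donnet et al. (2018). They give sufficient conditions for families indexed by a finite-dimensional hyperparameter. Schervish and Seidenfeld (1990) obtain consensus under compactness assumptions. In the negative direction, Gustafson and Wasserman (1995) show that local sensitivity to the prior can grow with $n$, and Owhadi, Scovel, and Sullivan (2015) show that posteriors can be brittle at a fixed sample size. We know of no earlier necessary and sufficient condition at the present level of generality.

In coding theory, $V_n$ is the Shtarkov (1987) integral of the predictive distributions of the members of $M$. Grünwald and Mehta (2019) bound excess risk by Shtarkov integrals of transformed models and relate these to Rademacher averages. Mourtada (2023) determines their order for Gaussian sequence models.

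Section 2 gives definitions and §3 states the characterizations. Section 4 gives the finite-sample bounds behind them. Section 5 contains examples and §6 concluding remarks. The proofs are in the Appendix.

## 2. Neighborhoods and Their Variation.

*2.1 Models.* The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. with a jointly measurable density $p_\theta$ relative to a $\sigma$-finite measure $\nu$. We write $\Pr_\theta$ and $E_\theta$ for sampling probabilities and expectations, and keep $P,Q,\mu$ for priors. The parameter space $\Theta$ has more than one point and carries the Hellinger metric,

$$h^2(\theta,\theta')=\int(\sqrt{p_\theta}-\sqrt{p_{\theta'}})^2\,d\nu\le 2.$$

Open balls are written $B(\theta,a)$.

Say that the model is *regular* if its densities are positive and there is a $K\ge1$ with the following property. For each $\theta_0$ and $\delta>0$ there is a measurable function $b\ge0$ such that

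$$|\log(p_\theta/p_{\theta_0})|\le K+b\ \text{ for all }\theta\in B(\theta_0,\delta),\qquad E_{\theta_0}(e^{b}-1)\le K\delta^2.\tag{2}$$

Models with uniformly bounded likelihood ratios are regular, with $b=0$. The normal model with a bounded mean is also regular (§5.1). Throughout, $L=e^{2K}$.

*2.2 Neighborhoods.* Say that $M$ is a *neighborhood* of $\mu$ if

(N1) there is a $\kappa>0$ with $P\ge\kappa\mu$ for all $P\in M$, and

(N2) for each $P\in M$ and measurable $F\subset\Theta$, some $P'\in M$ satisfies $P'\ge P$ on $F$ and $P'\le\mu$ on $F^c$.

These are inequalities between measures. By (N1), no member dismisses what $\mu$ takes seriously. By (N2), a member's extra weight on $F$ can be kept while its extra weight elsewhere is discarded. Taking $F=\emptyset$ shows that $\mu\in M$. The class $\{\mu\}$ is a neighborhood.

LEMMA 2.1: *For $0<\varepsilon<1$, the class $(1-\varepsilon)\mu+\varepsilon\mathcal S$ is a neighborhood of $\mu$ when $\mathcal S$ is any of the following:*

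*(a) all priors, or all priors $Q\ll\mu$;*

*(b) a total variation ball about $\mu$;*

*(c) a divergence ball $\{Q\ll\mu:\int\phi(dQ/d\mu)\,d\mu\le\tau\}$, with $\phi$ convex, $\phi(1)=0$ and $\tau\ge0$;*

*(d) a symmetric class $\mathcal S_g=\{Q: Q(A)\le g(\mu(A))\text{ for all }A\}$, with $g$ continuous, concave and nondecreasing, $g(0)=0$ and $g(1)=1$.*

*2.3 Variation.* For measurable $F\subset\Theta$ define

$$m_P(F;x^n)=\int_F\prod_{i\le n}p_\theta(x_i)\,P(d\theta),\qquad V_n(F)=\int\sup_{P\in M}m_P(F;x^n)\,\nu^n(dx^n).$$

Thus $V_n(F)$ is the mass of the least measure dominating all the measures $m_P(F;\cdot)\nu^n$. In particular $V_n(\Theta)$ is the number $V_n$ in (1). The set function $V_n$ is subadditive, and $V_n(F)\ge V_0(F)=\overline P(F)$.

Suprema and infima over $M$ of functions of the data are essential ones, so each is attained along a countable subclass. In the examples of §5 these functions are continuous, and essential and pointwise extrema agree.

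## 3. Conditions for Asymptotic Dilation.

A *rate* is a nonincreasing sequence $a_n\to0$ such that $na_n^2$ is nondecreasing and at least 1. Say that $\mu$ *supports* the rate if, for some constant $D$,

$$\mu(B(\theta,2\delta))\le e^{Dna_n^2}\mu(B(\theta,\delta))\quad\text{for all }n,\ \theta\text{ and }\delta\ge a_n/2.\tag{3}$$

A doubling measure, such as Lebesgue measure in §5.1, supports every rate. In infinite dimensions (3) follows from the familiar prior mass condition

$$\mu(B(\theta,a_n/2))\ge e^{-Dna_n^2}\quad\text{for all }n\text{ and }\theta.\tag{4}$$

Say that the rate is *robust* for $M$ if, whenever $t_n\to\infty$,

$$\sup_{\theta_0}E_{\theta_0}\overline P\big(B(\theta_0,t_na_n)^c\,\big|\,X^n\big)\to0 .$$

In that case, a ball of radius $t_na_n$ about any estimator with error $O(a_n)$ has lower posterior probability tending to 1 in probability.

To describe the opposite behavior, let $\psi_n(a)$ be the supremum of $\inf_{P\in M}P(A|X^n)$ over all measurable sets $A$ of diameter at most $a$. Here the infimum is pointwise, and expectations of $\psi_n$ are outer expectations. When $\psi_n(a)$ is small, every region of that size has dilated, however it was chosen from the data.

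*3.1 Rates.* The principal result is the following.

THEOREM 3.1: *Let the model be regular and connected, let $M$ be a neighborhood of $\mu$, and let $\mu$ support the rate $a_n$. Then $a_n$ is robust for $M$ if and only if*

$$\log\sup_\theta\frac{V_n(B(\theta,a_n))}{\mu(B(\theta,a_n))}=O(na_n^2).\tag{5}$$

*If (5) fails, there are $n_j\to\infty$, $t_j\to\infty$ and $\theta_j\in\Theta$ such that $E_{\theta_j}\psi_{n_j}(t_ja_{n_j})\to0$. The sufficiency of (5) requires neither connectedness nor (N2).*

COROLLARY 3.2: *Under the hypotheses of Theorem 3.1 and condition (4), $a_n$ is robust if and only if $\log V_n=O(na_n^2)$.*

REMARK: For the full $\varepsilon$-contamination class on a smooth, compact, $k$-dimensional model, $V_n$ is within a constant factor of $\int\sup_\theta\prod p_\theta(x_i)\,d\nu^n$. The logarithm of this integral is $(k/2)\log n+O(1)$ (Rissanen 1996). The same term penalizes the alternative in a Jeffreys test, which accounts for the coincidence of rates that HSW observed.

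*3.2 Consistency.*

THEOREM 3.3: *Let the model be regular, connected and totally bounded. Let $\mu$ give positive mass to every ball, and let $M$ be a neighborhood of $\mu$.*

*(a) If $\log V_n=o(n)$, then for all $\theta_0$ and $a>0$, $\underline P(B(\theta_0,a)|X^n)\to1$ almost surely under $\theta_0$.*

*(b) Otherwise there are a parameter $\theta_0$, a ball $A$ centered at $\theta_0$, and a nonrandom sequence $n_j\to\infty$ such that, almost surely under $\theta_0$,*

$$\underline P(A|X^{n_j})\to0\quad\text{and}\quad\overline P(A|X^{n_j})\to1 .$$

Part (a) applies to each singleton $\{P\}$ with $P\in M$. So in case (b) every member of $M$ learns that $A$ is true, while the class as a whole does not.

For the weak topology, subexponential variation is sufficient in any dominated model. This extends Schwartz's theorem to sets of priors.

THEOREM 3.4: *Let $M$ satisfy (N1), with $\log V_n=o(n)$. Suppose that $\mu$ gives positive mass to $\{\theta:E_{\theta_0}\log(p_{\theta_0}/p_\theta)<\eta\}$ for each $\eta>0$. Then for every bounded measurable $f$ and every $a>0$,*

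$$\overline P\big(\{\theta:|E_\theta f-E_{\theta_0}f|\ge a\}\,\big|\,X^n\big)\to0\quad\text{almost surely under }\theta_0.$$

## 4. Extent of Asymptotic Dilation.

Fix the true value $\theta_0$ and put

$$r_\theta=\frac{p_\theta}{p_{\theta_0}},\qquad U_n(F)=\sup_{P\in M}\int_F\prod_{i\le n}r_\theta(X_i)\,P(d\theta),\qquad Z_n=\int\prod_{i\le n}r_\theta(X_i)\,\mu(d\theta).$$

Conditions (N1) and (N2) give, respectively,

$$\overline P(F|X^n)\le \frac{U_n(F)}{\kappa Z_n},\qquad \underline P(F^c|X^n)\le\frac{Z_n}{U_n(F)}.\tag{6}$$

We therefore need the typical size of $U_n(F)$. With positive densities its mean is $V_n(F)$, but the mean can mislead in two ways. It carries no penalty for the distance from $F$ to $\theta_0$, and it may be due to samples that almost never occur. Two lemmas remove these difficulties, at the cost of a constant factor in the sample size. Both use rejection sampling.

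LEMMA 4.1: (Thinning) *For any model, any class $M$ and any measurable $w$ with values in $[2/3,4/3]$,*

$$\Big(E_{\theta_0}\sqrt{U_n(F)}\Big)^2\le 2V_{2n}(F)\Big(E_{\theta_0}w^{-1}\cdot\sup_{\theta\in F}E_\theta w\Big)^n.\tag{7}$$

*In particular, if $h=h(\theta_0,\theta_1)$ and $F\subset B(\theta_1,h/10)$, then*

$$E_{\theta_0}\sqrt{U_n(F)}\le\sqrt{2V_{2n}(F)}\;e^{-nh^2/24}.\tag{8}$$

LEMMA 4.2: (Planting) *Let the model be regular and put $K'=4(K+4)e^K$. For any class $M$, any $F\subset B(\theta_0,\delta)$, any integer $0\le m\le n/(2L)$ and any $t>0$,*

$$\Pr\nolimits_{\theta_0}\Big(U_n(F)<V_m(F)\,e^{-K'n\delta^2-3t}\Big)\le2e^{-t}+e^{-n/(8L)}.$$

Thus the variation of $F$ plays the part that prior mass plays for a single Bayesian.

Several ingredients have precedents. The test behind (8) is in the manner of Le Cam (1973), and square roots of integrated likelihoods are used by Walker (2004). The doubled sample recalls Vapnik and Chervonenkis (1971). The strategy of finding an atypical small sample inside a typical larger one was suggested by work on selector processes (Park and Pham 2024).

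THEOREM 4.3: *Let the model be regular and let $M$ satisfy (N1). Suppose that $n\rho^2\ge1/2$ and that*

$$\mu(B(\theta,2\delta))\le e^{Dn\rho^2}\mu(B(\theta,\delta))\quad\text{for all }\theta\text{ and }\delta\ge\rho/2.$$

*There are $C,c>0$, depending only on $K,\kappa,D$, such that the following hold for every $a\ge C\rho$.*

*(a) If $V_{2n}(B(\theta,\rho))\le e^{na^2/C}\mu(B(\theta,\rho))$ for all $\theta$, then for all $\theta_0$,*

$$E_{\theta_0}\overline P(B(\theta_0,a)^c|X^n)\le Ce^{-cna^2}.$$

*(b) Suppose that (N2) holds and that $V_m(B(\theta_1,\rho))\ge e^{Cna^2}\mu(B(\theta_1,\rho))$ for some $\theta_1$ and some $m\le n/(2L)$. Then for every $\theta_0$ with $h(\theta_0,\theta_1)=3a$,*

$$E_{\theta_0}\big[\underline P(B(\theta_0,2a)|X^n)+\psi_n(a)\big]\le Ce^{-cna^2}.$$

## 5. Examples.

*5.1 A Normal Mean.* Let $X_i\sim N(\theta,1)$, let $\Theta=(0,1)$, and let $\mu$ be Lebesgue measure, as in §6 of HSW.

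PROPOSITION 5.1: *For any neighborhood $M$ of $\mu$, a rate $a_n$ is robust if and only if*

$$\log\Big(\sup_\theta\overline P\big((\theta-a_n,\theta+a_n)\big)\big/a_n\Big)=O(na_n^2).$$

For contamination by $\mathcal S_g$ the condition reads $\log(g(a_n)/a_n)=O(na_n^2)$. Take $g(u)=u^{1-\alpha}$. By the Hardy–Littlewood rearrangement inequality, this class gives the same posterior bounds as the one in HSW, and we recover their order $\sqrt{(\log n)/n}$. The choice $g(u)=u(1+\log(1/u))$ gives the order $\sqrt{(\log\log n)/n}$. The usual rate $n^{-1/2}$ is robust for a neighborhood exactly when its members have uniformly bounded densities. HSW remarked on the sufficiency of this last condition.

REMARK: Condition (N2) cannot be dropped. Let $M=\{\mu,P\}$, where $P$ has density $(1+\theta^{-1/2})/3$. Both priors are doubling, so Theorem 3.1, applied to each separately, shows that $n^{-1/2}$ is robust for $M$. Yet (5) fails.

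*5.2 Lipschitz Densities.* Let $d\ge3$. Let $\Theta$ consist of the densities on $[0,1]^d$ that take values in $[1/2,2]$ and are 1-Lipschitz for the maximum norm. Let $\mu$ be any prior such that, for some constant $D_0$,

$$\mu\{\theta':\|p_{\theta'}-p_\theta\|_\infty\le\eta\}\ge\exp(-D_0\eta^{-d})\quad\text{for all }\theta\text{ and }0<\eta\le1.\tag{9}$$

Such priors exist. The set $\Theta$ has $\eta$-nets of size $\exp(O(\eta^{-d}))$ (Kolmogorov and Tikhomirov 1961), and one can mix the uniform distributions on $2^{-k}$-nets with weights $2^{-k}$. The minimax rate for this model is $n^{-1/(d+2)}$ (Yang and Barron 1999).

THEOREM 5.2: *In this setting let $M=(1-\varepsilon)\mu+\varepsilon\mathcal S$, with $0<\varepsilon<1$.*

*(a) If $\mathcal S$ is a $\chi^2$ ball about $\mu$, of any finite radius, then $n^{-1/(d+2)}$ is robust.*

*(b) Suppose that $M$ is a neighborhood and that $\mathcal S$ contains $\{Q:\int\log(dQ/d\mu)\,dQ\le\tau\}$ for some $\tau>0$. Then $n^{-1/(2d)}$ is robust. This rate is exact: for some $\gamma>0$, $\psi_n(\gamma n^{-1/(2d)})\to0$ almost surely when the data are uniformly distributed.*

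Part (b) covers Kullback–Leibler, Hellinger and total variation balls, as well as unrestricted contamination. Its exponent is the one that Birgé and Massart (1993) found for minimum contrast estimators on large classes. Here it arises even when all the priors are mutually absolutely continuous and each one attains the minimax rate.

*5.3 Total Dilation.* Let $\Theta$ consist of the Lipschitz densities on $[0,1]^2$ with $1/2\le p\le2$ and $\int|\nabla p|\le1$. Let $\mu$ give positive mass to every sup-norm ball. Let $M=(1-\varepsilon)\mu+\varepsilon\{Q:Q\ll\mu\}$, with $0<\varepsilon<1$.

PROPOSITION 5.3: *Here $V_n\ge\varepsilon2^n$, and the conclusion of Theorem 3.3(b) holds.*

## 6. Concluding Remarks.

*6.1 Summary.* In regular connected models, and for rates that the central prior supports, asymptotic dilation over a neighborhood is decided by the growth of its variation. For the normal mean studied by HSW, the cost of robustness is at most logarithmic. In infinite dimensions it can be a power of $n$, or the loss of consistency.

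*6.2 Open questions.* Our results determine rates up to constants, whereas HSW found the leading constant in their example. Is there a general formula for it? Theorem 3.1 concerns rates that are uniform in $\theta_0$, and a characterization at each fixed $\theta_0$ remains open. Finally, both lemmas of §4 use the exchangeability of the observations. We do not know what replaces the variation for the dependent data allowed by Blackwell and Dubins.

## APPENDIX: Proofs

PROOF OF LEMMA 2.1:

Condition (N1) holds with $\kappa=1-\varepsilon$. It suffices to verify (N2) for $\mathcal S$. Given $Q\ne\mu$ and $F$, put

$$Q'=\mu+(Q-\mu)^+|_F-\lambda(Q-\mu)^-,\qquad\lambda=\frac{(Q-\mu)^+(F)}{(Q-\mu)^+(\Theta)}.$$

This is a probability lying between $\mu\wedge Q$ and $\mu\vee Q$. It satisfies $Q'\ge Q$ on $F$ and $Q'\le\mu$ on $F^c$. Cases (a) and (b) follow.

For (c), subtract a multiple of $t-1$ from $\phi(t)$ so that $\phi$ is smallest at 1. This does not change the divergence. Then $\phi(dQ'/d\mu)\le\phi(dQ/d\mu)$ pointwise.

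For (d), a prior $Q\ll\mu$ belongs to $\mathcal S_g$ exactly when $\int(dQ/d\mu-\beta)_+\,d\mu\le\alpha$ for every affine majorant $\alpha+\beta u$ of $g$. So $\mathcal S_g$ is an intersection of divergence balls, and the same $Q'$ serves for all of them. □

PROOF OF LEMMA 4.1:

We may assume that $V_{2n}(F)<\infty$. Given $2n$ observations, mark each value $x$ independently with probability $3w(x)/4\in[1/2,1]$. If at least $n$ are marked, report the first $n$ marked values. Otherwise report nothing. This defines a sub-Markov kernel that does not depend on $\theta$. Under $\theta$ the report has density

$$\beta_\theta\prod_{i\le n}\frac{w(x_i)p_\theta(x_i)}{E_\theta w},\qquad\beta_\theta=\Pr\{\mathrm{Bin}(2n,\tfrac34E_\theta w)\ge n\}\ge\tfrac12 .$$

Let $\Lambda$ be the measure with density $\sup_Pm_P(F;x^{2n})$, and put $\bar w=\sup_{\theta\in F}E_\theta w$. The kernel preserves order and does not increase mass. So the image of $\Lambda$ has mass at most $V_{2n}(F)$, and for every $P\in M$ it dominates the measure with density $\frac12\bar w^{-n}m_P(F;x^n)\prod w(x_i)$. It therefore dominates the least upper bound of these measures. Hence

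$$E_{\theta_0}\Big[U_n(F)\prod_{i\le n}w(X_i)\Big]\le2\bar w^nV_{2n}(F).$$

The Cauchy–Schwarz inequality now gives (7).

For (8), use subscripts 0 and 1 for $\theta_0$ and $\theta_1$. Take $w=1+u/3$, where $u=(p_0-p_1)/(p_0+p_1)$ and $0/0=0$. Put

$$\Delta=\int\frac{(p_0-p_1)^2}{p_0+p_1}\,d\nu=E_0u-E_1u=E_0u^2+E_1u^2\ge h^2.$$

For $\theta\in F$,

$$E_\theta u-E_1u=\int u(\sqrt{p_\theta}-\sqrt{p_1})^2d\nu+2\int u\sqrt{p_1}(\sqrt{p_\theta}-\sqrt{p_1})\,d\nu\le\frac{h^2}{100}+\frac{h\sqrt\Delta}{5}\le0.21\Delta .$$

Also $w^{-1}\le1-u/3+u^2/6$. Therefore

$$E_0w^{-1}\cdot E_\theta w\le\exp(-0.79\Delta/3+\Delta/6)\le e^{-h^2/12}.\qquad\square$$

PROOF OF LEMMA 4.2:

Write $\langle f\rangle=\int fp_{\theta_0}\,d\nu$, and put $s=(K+4)e^K\delta^2$. We may assume that $V_m(F)>0$. Replace $M$ by a countable subclass with the same $V_m(F)$; this can only decrease $U_n(F)$.

*Step 1: Truncation.* For $\theta\in F$, let $\tilde r_\theta$ be $r_\theta$ clipped to $[e^{-K},e^K]$. By (2),

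$$r_\theta\ge\tilde r_\theta e^{-b},\qquad|r_\theta-\tilde r_\theta|\le e^K(e^b-1).\tag{10}$$

Hence $|\langle\tilde r_\theta\rangle-1|\le Ke^K\delta^2$. Moreover,

$$\tilde r_\theta+\tilde r_\theta^{-1}-2=(\tilde r_\theta^{1/2}-1)^2(1+\tilde r_\theta^{-1/2})^2\le4e^K(r_\theta^{1/2}-1)^2,$$

and $\langle(r_\theta^{1/2}-1)^2\rangle\le\delta^2$. It follows that

$$\langle\tilde r_\theta\rangle\le e^s,\qquad\langle\tilde r_\theta^{-1}\rangle\le e^s.\tag{11}$$

Define $\tilde U_k$ as $U_k(F)$ was defined, with $\tilde r$ in place of $r$, and let $\tilde V_k=E_{\theta_0}\tilde U_k$. Bound each factor $r_\theta$ by $\tilde r_\theta+e^K(e^b-1)$ and expand the product. This gives

$$V_m(F)=E_{\theta_0}U_m(F)\le\sum_{k\le m}\binom mk s^{m-k}\tilde V_k\le e^{ms}\max_{k\le m}\tilde V_k .$$

Fix $k\le m$ with $\tilde V_k\ge e^{-ns}V_m(F)$.

*Step 2: Extracting an atypical sample.* The function $q=\tilde U_k/\tilde V_k$ is a probability density relative to the law of $X^k$ under $\theta_0$. Factor it into conditional densities,

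$$q(x_1,\dots,x_k)=\prod_{i\le k}g_i(x_i),$$

where $g_i$ depends on $x_1,\dots,x_{i-1}$ and $\langle g_i\rangle=1$. Changing one coordinate changes $q$ by a factor of at most $L$. Hence $0<g_i\le L$.

Read the infinite sequence $X_1,X_2,\dots$ in $k$ stages. In stage $i$, the values $\xi_1,\dots,\xi_{i-1}$ have been accepted, and they determine $g_i$. Accept the next observation $x$ with probability $g_i(x)/L$, and continue until some value $\xi_i$ is accepted. Let $T$ be the time of the $k$th acceptance, with $T=0$ if $k=0$. Whatever the past, each trial succeeds with probability $1/L$. Since $k\le n/(2L)$, Chernoff's bound gives

$$\Pr(T>n)\le e^{-n/(8L)}.\tag{12}$$

Given the past, the outcome of stage $i$ that consists of rejected values $y_1,\dots,y_l$ followed by $\xi_i$ has density

$$g_i(\xi_i)\cdot\frac1L\prod_{j\le l}\Big(1-\frac{g_i(y_j)}L\Big).\tag{13}$$

Thus $\xi=(\xi_1,\dots,\xi_k)$ has density $q$. Given $\xi$, the rejected strings of the different stages are independent, with densities given by the second factor of (13). The observations after time $T$ are a fresh i.i.d. sequence.

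*Step 3: The cost of the other observations.* On $\{T\le n\}$, let $J$ be the set of the $n-k$ indices in $\{1,\dots,n\}$ that were not accepted. Fix $\theta\in F$ and put $\varphi=\tilde r_\theta^{-1}/\langle\tilde r_\theta^{-1}\rangle$, so that $\langle\varphi\rangle=1$. Given $\xi$, the product of $\varphi$ over the values rejected in stage $i$ has expectation

$$\sum_{l\ge0}\frac1L\Big(1-\frac{\langle g_i\varphi\rangle}L\Big)^l=\frac1{\langle g_i\varphi\rangle}\le\frac{\langle\varphi^{-1}\rangle}{\langle\sqrt{g_i}\rangle^2},$$

where the last step is the Cauchy–Schwarz inequality. Each observation after $T$ contributes a factor of mean 1. We have $\langle\varphi^{-1}\rangle=\langle\tilde r_\theta\rangle\langle\tilde r_\theta^{-1}\rangle$. Dropping the indicator from the stage factors and using (11), we obtain

$$E\Big[1_{T\le n}\prod_{j\in J}\tilde r_\theta(X_j)^{-1}\,\Big|\,\xi\Big]\le\frac{\langle\tilde r_\theta^{-1}\rangle^{n}\langle\tilde r_\theta\rangle^k}{\prod_i\langle\sqrt{g_i}\rangle^2}\le\frac{e^{2ns}}{\prod_i\langle\sqrt{g_i}\rangle^2}.\tag{14}$$

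*Step 4: Combining the two parts.* Fix $0<\lambda<1$. Let $P_\xi$ be the first member of $M$, in some enumeration, for which $\int_F\prod_i\tilde r_\theta(\xi_i)\,dP_\xi\ge\lambda\tilde U_k(\xi)$. Let $\pi_\xi$ be the probability on $F$ proportional to $\prod_i\tilde r_\theta(\xi_i)\,P_\xi(d\theta)$. On $\{T\le n\}$,

$$\tilde U_n\ge\lambda\tilde V_k\,q(\xi)\,W,\qquad W=\int\prod_{j\in J}\tilde r_\theta(X_j)\,\pi_\xi(d\theta).$$

By Jensen's inequality, $W^{-1}\le\int\prod_{j\in J}\tilde r_\theta(X_j)^{-1}\pi_\xi(d\theta)$. Since $\pi_\xi$ depends only on $\xi$, we may integrate (14) against it. Taking square roots, again with Jensen's inequality,

$$E[1_{T\le n}W^{-1/2}\mid\xi]\le e^{ns}\prod_i\langle\sqrt{g_i}\rangle^{-1}.$$

Given $\xi_1,\dots,\xi_{i-1}$, the variable $g_i(\xi_i)^{-1/2}$ has mean $\langle\sqrt{g_i}\rangle$. Consequently

$$E\Big[q(\xi)^{-1/2}\prod_i\langle\sqrt{g_i}\rangle^{-1}\Big]=1.$$

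Combining these facts and letting $\lambda\to1$ gives

$$E\big[1_{T\le n}\tilde U_n^{-1/2}\big]\le e^{ns}\tilde V_k^{-1/2}.$$

By Markov's inequality and (12), $\tilde U_n\ge\tilde V_ke^{-2ns-2t}$ except with probability $e^{-t}+e^{-n/(8L)}$.

Finally, (10) gives $U_n(F)\ge\tilde U_n\exp(-\sum_{j\le n}b(X_j))$. Since $\langle e^b\rangle\le e^s$, the sum is at most $ns+t$ except with probability $e^{-t}$. Off the exceptional events, $U_n(F)\ge V_m(F)e^{-4ns-3t}$. □

PROOF OF THEOREM 4.3:

We may assume that $a\le\sqrt2$. Iterate the doubling hypothesis $\lceil\log_2(6s/\rho)\rceil$ times. If $C$ is large enough, this shows that

$$\mu(B(\theta,3s))\le e^{ns^2/288}\mu(B(\theta,\rho/2))\quad\text{for all }\theta\text{ and }s\ge C\rho.\tag{15}$$

We also take $C\ge10$, so that $na^2\ge48$.

(a) Put $B_0=B(\theta_0,\rho)$. Choose a maximal $\rho$-separated subset $\{\theta_j\}$ of $B(\theta_0,a)^c$. The balls $B(\theta_j,\rho)$ cover that set, and the balls $B(\theta_j,\rho/2)$ are disjoint.

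Fix $k\ge0$, let $s=2^{k+1}a$, and consider the $j$ with $s/2\le h(\theta_0,\theta_j)<s$. For these,

$$B(\theta_j,\rho)\subset B(\theta_0,2s)\subset B(\theta_j,3s).$$

By (15) there are at most $e^{ns^2/288}$ such $j$, and each has $\mu(B(\theta_j,\rho))\le e^{ns^2/288}\mu(B_0)$. Apply (8) to each ball and use the subadditivity of the square root:

$$E_{\theta_0}\sqrt{U_n(B(\theta_0,a)^c)}\le\sqrt{2e^{na^2/C}\mu(B_0)}\sum_{k\ge0}e^{-4^kna^2/48}\le\sqrt{8e^{na^2/C}\mu(B_0)}\;e^{-na^2/48}.$$

Next apply Lemma 4.2 to the class $\{\mu\}$, with $F=B_0$, $m=0$ and $t=na^2/288$. Except with probability $2e^{-t}+e^{-n/(8L)}$,

$$Z_n\ge\mu(B_0)e^{-K'n\rho^2-3t}.$$

A probability is at most its square root. So by (6), the expectation in (a) is at most

$$2e^{-t}+e^{-n/(8L)}+\sqrt{8/\kappa}\,\exp\Big(\frac{na^2}{2C}+\frac{K'n\rho^2}2+\frac{na^2}{192}-\frac{na^2}{48}\Big).$$

For large $C$ the last exponent is at most $-na^2/96$. Since $n\ge na^2/2$, this proves (a).

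(b) Let $F=B(\theta_1,\rho)$, so that $F\subset B(\theta_0,4a)\setminus B(\theta_0,2a)$. Part (a), applied to $\{\mu\}$, gives constants $C',c'$ with

$$E_{\theta_0}\mu(B(\theta_0,a)^c|X^n)\le C'e^{-c'na^2}.\tag{16}$$

By (16) and Markov's inequality, except with probability $2C'e^{-c'na^2}+e^{-na^2}$ we have

$$Z_n\le2\int_{B(\theta_0,a)}\prod_ir_\theta(X_i)\,d\mu\le2e^{na^2}\mu(B(\theta_0,a))\le2e^{2na^2}\mu(F).$$

The last step uses $B(\theta_0,a)\subset B(\theta_1,6a)$ and (15).

Now apply Lemma 4.2 with $\delta=4a$ and $t=na^2$. Except with probability $2e^{-na^2}+e^{-n/(8L)}$,

$$U_n(F)\ge e^{(C-16K'-3)na^2}\mu(F).$$

Take $C\ge16K'+6$. Off the exceptional events, (6) gives

$$\underline P(B(\theta_0,2a)|X^n)\le\underline P(F^c|X^n)\le2e^{-na^2}.$$

A set of diameter at most $a$ either misses $B(\theta_0,a)$ or lies in $B(\theta_0,2a)$. Since $\mu\in M$, it follows that

$$\psi_n(a)\le\underline P(B(\theta_0,2a)|X^n)+\mu(B(\theta_0,a)^c|X^n).$$

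Together with (16), this proves (b) after adjusting $C$ and $c$. □

PROOF OF THEOREM 3.1:

Suppose that (5) holds. At sample size $n$ take $\rho=a_{2n}$, so that $\rho\le a_n$ and $n\rho^2\ge1/2$. By (3), the doubling hypothesis of Theorem 4.3 holds with constant $2D$. By (5), the ratios $V_{2n}(B(\theta,\rho))/\mu(B(\theta,\rho))$ are at most $e^{O(na_n^2)}$. So part (a) applies with $a=t_na_n$ for all large $n$. Since $na^2\ge t_n^2\to\infty$, the rate is robust.

Suppose that (5) fails. Its left side is finite for each $n$, by (2) with $\delta=2$ and by (3). Hence there are $m_j\to\infty$, $s_j\to\infty$ and $\theta_j'$ such that, with $\rho_j=a_{m_j}$,

$$V_{m_j}(B(\theta'_j,\rho_j))\ge e^{s_jm_j\rho_j^2}\mu(B(\theta'_j,\rho_j)).$$

Put

$$n_j=\lceil2L\rceil m_j,\qquad t_j=\min\{s_j^{1/4},\rho_j^{-1/2}\},\qquad a=t_j\rho_j.$$

Then $t_j\to\infty$, $a\to0$, $n_ja^2\to\infty$ and $n_ja^2=o(s_jm_j\rho_j^2)$.

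The continuous function $h(\theta'_j,\cdot)$ on the connected space $\Theta$ takes every value in $[0,\operatorname{diam}(\Theta)/2)$. So for large $j$ there is a $\theta_j$ with $h(\theta_j,\theta_j')=3a$. Theorem 4.3(b) applies, and $a\ge t_ja_{n_j}$. Therefore both $E_{\theta_j}\psi_{n_j}(t_ja_{n_j})$ and $E_{\theta_j}\underline P(B(\theta_j,t_ja_{n_j})|X^{n_j})$ tend to 0. In particular the rate is not robust. □

PROOF OF COROLLARY 3.2:

If $\log V_n=O(na_n^2)$, then (4) gives (5). Conversely, by (4) a maximal $a_n$-separated set has at most $e^{Dna_n^2}$ points. The balls of radius $a_n$ about these points cover $\Theta$. So (5) and subadditivity give $\log V_n=O(na_n^2)$. □

PROOF OF THEOREM 3.3:

For fixed $\rho$, total boundedness gives $\inf_\theta\mu(B(\theta,\rho/2))>0$. So the hypothesis of Theorem 4.3 holds with $D=1$ for all large $n$. Let $C$ be the corresponding constant.

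(a) Take $\rho=a/C$. Since $\log V_{2n}=o(n)$, Theorem 4.3(a) applies for large $n$. Its bound is summable in $n$, which gives almost sure convergence.

(b) There is a $\gamma>0$ with $V_m\ge e^{\gamma m}$ for infinitely many $m$. Fix $a>0$ with $3a<\operatorname{diam}(\Theta)/2$ and $\lceil2L\rceil Ca^2\le\gamma/2$, and put $\rho=a/C$. Finitely many balls of radius $\rho$ cover $\Theta$. One of them, say $B(\theta_1,\rho)$, has $V_m(B(\theta_1,\rho))\ge e^{\gamma m/2}$ along a sequence $m_j\to\infty$.

Choose $\theta_0$ at distance $3a$ from $\theta_1$, and put $A=B(\theta_0,2a)$ and $n_j=\lceil2L\rceil m_j$. Theorem 4.3(b) gives a summable bound for $E_{\theta_0}\underline P(A|X^{n_j})$. Finally, $\overline P(A|X^n)\ge\mu(A|X^n)\to1$ by part (a) applied to $\{\mu\}$. □

PROOF OF THEOREM 3.4:

By rescaling and by passing to $1-f$, it suffices to treat $0\le f\le1$, $a\le1$ and $F=\{\theta:E_\theta f\le E_{\theta_0}f-a\}$. Take $w=1+af/3$. For $\theta\in F$,

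$$E_{\theta_0}w^{-1}\cdot E_\theta w\le\exp(-a^2/3+a^2/9).$$

So (7) gives $E_{\theta_0}\sqrt{U_n(F)}\le\sqrt{2V_{2n}}\,e^{-na^2/9}$. By the Borel–Cantelli lemma, almost surely $U_n(F)\le e^{-na^2/9}$ for large $n$.

For every $\eta>0$, the strong law, Fubini's theorem and Fatou's lemma, applied on the Kullback–Leibler neighborhood of radius $\eta$, give $e^{n\eta}Z_n\to\infty$ almost surely. Take $\eta<a^2/9$ and use (6). □

PROOF OF PROPOSITION 5.1:

Here $h^2(\theta,\theta')=2(1-e^{-(\theta-\theta')^2/8})$, so $2h\le|\theta-\theta'|\le3h$. Thus the model is connected, and $\mu$ is doubling.

To check (2), put $\Delta=\min\{1,3\delta\}$ and $z=x-\theta_0$. On $B(\theta_0,\delta)$ we have $|\log r_\theta|\le\Delta|z|+1/2$. Take $b=(\Delta|z|-1)_+$. Then $e^b-1\le\Delta^2z^2e^{|z|}$, which has expectation $O(\delta^2)$.

For an interval $I$, the integral of $\sup_{\theta\in I}\prod p_\theta(x_i)$ equals $1+|I|\sqrt{n/(2\pi)}$. Hence

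$$\overline P(I)\le V_n(I)\le\overline P(I)\big(1+|I|\sqrt{n/(2\pi)}\big).$$

Hellinger balls of radius $a_n$ are intervals with length of order $a_n$. Covering by boundedly many intervals shows that constant factors in the length are immaterial. Since $\log(1+\sqrt n\,a_n)=O(na_n^2)$, condition (5) is equivalent to the stated one. □

PROOF OF THEOREM 5.2:

The model is convex, hence connected. Its likelihood ratios are at most 4, so it is regular. Since $h(\theta,\theta')\le\|p_\theta-p_{\theta'}\|_\infty/\sqrt2$, condition (9) implies (4) for both rates in the theorem. To verify (5), it therefore suffices to show that $\log V_n(F)=O(na_n^2)$, uniformly over the balls $F=B(\theta_0,a_n)$.

(a) If the ball has radius $\tau$, every $P\in M$ has $\int(dP/d\mu)^2d\mu\le1+\tau$. On $F$,

$$E_{\theta_0}r_\theta^2=1+E_{\theta_0}(r_\theta-1)^2\le1+9a_n^2.$$

The Cauchy–Schwarz and Jensen inequalities give $V_n(F)\le\sqrt{1+\tau}\,(1+9a_n^2)^{n/2}$, as required.

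(b) *Upper bound.* Let $a_n=n^{-1/(2d)}$ and $N=\lceil2L\rceil n$. For large $n$, Lemma 4.2 with $t=2$ shows that, with probability at least $1/2$,

$$\log V_n(F)\le\log U_N(F)+K'Na_n^2+6 .$$

Each $\log r_\theta$ is 4-Lipschitz and has nonpositive mean. So $\log U_N(F)\le4NW_N$, where $W_N$ is the 1-Wasserstein distance between the empirical and true distributions. For $d\ge3$, and for any distribution on the cube, $EW_N\le C_dN^{-1/d}$ (Fournier and Guillin 2015, Theorem 1). Thus $W_N\le3C_dN^{-1/d}$ with probability at least $2/3$. The two events intersect, so $\log V_n(F)=O(n^{1-1/d})=O(na_n^2)$.

*Lower bound.* Let $\theta_0$ be the uniform density, and put

$$a=\gamma n^{-1/(2d)},\qquad\rho=n^{-1/(d+2)},\qquad m=\lfloor n/(2L)\rfloor,\qquad\ell=m^{-1/d}/4.$$

Since $d\ge3$, we have $a/\rho\to\infty$. For large $n$ choose $\lambda\in(0,1/2]$ so that $p_{\theta_1}(y)=1+\lambda(y_1-1/2)$ is at Hellinger distance $3a$ from $\theta_0$.

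Given $x=(x_1,\dots,x_m)$, let $\phi(y)=(\ell-\min_i\|y-x_i\|_\infty)_+$. Then $\int\phi\le\ell m(2\ell)^d\le\ell/2$. The density

$$p_x=p_{\theta_1}+\tfrac12\Big(\phi-\int\phi\Big)$$

belongs to $\Theta$ and satisfies $p_x(x_i)\ge p_{\theta_1}(x_i)+\ell/4$.

Let $G$ be the closed sup-norm ball in $\Theta$ of radius $1/m$ about $p_x$. For large $n$, uniformly in $x$, we have $G\subset B(\theta_1,\rho)$, and every $\theta\in G$ satisfies $p_\theta(x_i)\ge(1+\ell/10)p_{\theta_1}(x_i)$ for all $i$.

Put $v=\tau/(D_0m^d)$ and $Q=(1-v)\mu+v\mu(\cdot|G)$. By convexity and (9), the Kullback–Leibler divergence of $Q$ from $\mu$ is at most $v\log(1/\mu(G))\le\tau$. So $Q\in\mathcal S$, and for every $x$,

$$\sup_{P\in M}m_P(B(\theta_1,\rho);x)\ge\varepsilon v(1+\ell/10)^m\prod_ip_{\theta_1}(x_i).$$

Integrating gives $\log V_m(B(\theta_1,\rho))\ge c_1n^{1-1/d}$ for large $n$, with $c_1>0$ independent of $\gamma$. Choose $\gamma^2\le c_1/C$. Theorem 4.3(b) then gives $E_{\theta_0}\psi_n(a)\le C\exp(-c\gamma^2n^{1-1/d})$, which is summable. □

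PROOF OF PROPOSITION 5.3:

The model is convex and has bounded likelihood ratios. By the Rellich–Kondrachov theorem it is totally bounded in $L^1$, and hence for $h$. So Theorem 3.3 applies.

Given $x^n$, let $\phi(y)=(1-\min_i|y-x_i|/\ell)_+$. Then $\int|\nabla\phi|\le\pi n\ell$ and $\int\phi\le\pi n\ell^2$. For small $\ell$ the density $p=1+\phi-\int\phi$ lies in $\Theta$, and $p(x_i)\to2$ as $\ell\to0$. Let $Q$ be $\mu$ conditioned on a small sup-norm ball about $p$. Shrinking this ball and then $\ell$ shows that $\sup_Pm_P(\Theta;x^n)\ge\varepsilon2^n$ for every $x^n$. □
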